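# On ranking in polynomial time: a dichotomy for prefix metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Sorting by estimated utility is consistent for few ranking metrics. More general consistent methods exist, but they must optimize over permutations at prediction time. This paper asks which metrics can be optimized by *any* efficient method. We answer for *prefix metrics*: bounded metrics, independent of the length of the list, that add up over all cutoffs a monotone function of the relevant items above the cutoff. They include NDCG, average precision, expected reciprocal rank and α-NDCG.

One invariant, the *width* $\kappa$, determines the exponent of the running time up to constants. Suppose there are $n$ items, and at most $m$ relevant items per label. For an efficiently computable metric of finite width, regret $\epsilon$ is achievable in randomized time $2^{O(m)}n^{2\kappa}\,\mathrm{poly}(n/\epsilon)$. Under the randomized Exponential Time Hypothesis, the exponent of $n/\epsilon$ must be $\Omega(\kappa)$, whatever the dependence on $m$. The width is finite exactly when the metric becomes additive after a fixed number of *irrelevant* items. We also prove that maximizing expected average precision is NP-hard with only two relevant items per label.

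## 1 Introduction

When relevance judgements are noisy, or when users disagree, a learner should return the ranking with the best expected value of the evaluation metric. Calauzènes and Usunier [4] determined when this can be done by sorting scores that minimize a convex loss: the optimal rankings must always be connected by swaps of adjacent items. Average precision (AP) and expected reciprocal rank (ERR) fail this test.

Sorting is only one way to produce a ranking. Regression on a richer set of statistics is consistent for every loss on finite spaces [7, 18, 19], provided one can solve the resulting inference problem. Calauzènes and Usunier left open the search for efficient inference procedures beyond sorting. This leads to our question: *which ranking metrics can be optimized in polynomial time, by any method at all?*

So far, the question has been studied one objective at a time. Inference is NP-hard for pairwise disagreement [8], even with three input rankings [14]. It is also NP-hard for min-sum set cover [9] and for several diversity measures [5]. Approximation algorithms are known for families of objectives defined on the prefixes of a ranking [2, 3], and Nowak-Vila et al. [17] review the cost of inference for common losses. For AP, Ramaswamy et al. [19] obtained a quadratic assignment problem and conjectured that it is NP-hard. We know of no earlier classification of a general family of ranking metrics.

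In Section 3, we give such a classification for prefix metrics. We define their width and show that, under the randomized Exponential Time Hypothesis, it determines the best exponent of $n/\epsilon$ up to constants. The running time may depend arbitrarily on the number of relevant items in a label. The statement is modelled on results that relate the exponent of constraint satisfaction to treewidth [15]. It needs no smoothness of the discounts, and the metric may favor diversity at some ranks and penalize it at others. The same reduction proves the conjecture on AP.

In Section 4, we describe the algorithm and the reduction. The tractable side goes beyond metrics with a fixed cutoff. It contains metrics whose user leaves after a fixed number of irrelevant items, such as the fraction of positives at the top [1] and $\mathrm{ROC}_K$ [10]. The appendices contain the full proofs.

## 2 Preliminaries: Prefix metrics and efficient learning

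### 2.1 Prefix metrics

A ranking is a permutation $\sigma$ of $[n]=\{1,\dots,n\}$, where $\sigma(p)$ is the item at rank $p$. A label names the relevant items and gives each a *role*, which can carry a grade or a set of subtopics.

**Definition 1.** A *type* of size $m$ is a sequence of functions $(f_j)_{j\ge1}$. The function $f_j$ is defined on the sets of roles $X\subseteq[m]$ with $|X|\le j$, is nondecreasing under inclusion, and satisfies $f_j(\emptyset)=0$.

A *label* $y$ is a type together with an injection $\iota:[m]\to[n]$. The items in the image of $\iota$ are *relevant*. The value of a ranking is

$$M(y,\sigma)=\sum_{j\ge1}f_j(X_j),\qquad X_j=\{a:\sigma^{-1}(\iota(a))\le j\}.\tag{1}$$

A *prefix metric* is a set of types for which $M(y,\sigma)\le 1$ for all $n$, $y$ and $\sigma$.

The task loss is $1-M$. The sum in (1) continues past $n$, so appending irrelevant items does not change it. For example, AP and ERR with stopping probabilities $R_a$ are given by

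$$f_j^{\rm AP}(X)=\frac{|X|(|X|+1)}{2m\,j(j+1)},\qquad f_j^{\rm ERR}(X)=\frac{1-\prod_{a\in X}(1-R_a)}{j(j+1)}.$$

In a prefix metric, each $f_j$ is at most 1. Ranking all relevant items first shows that $\sum_{j\ge m}f_j([m])\le1$. Hence

$$\sum_{j\ge1}\max_X f_j(X)\le m.\tag{2}$$

### 2.2 Interactions and width

For a nonempty set of roles $X$ and $j,p\ge|X|$, define the Möbius coefficient and its tail sum:

$$\hat f_j(X)=\sum_{W\subseteq X}(-1)^{|X\setminus W|}f_j(W),\qquad h_X(p)=\sum_{j\ge p}\hat f_j(X).$$

By (2), $h_X$ has finite total variation and tends to 0. Let $p_X$ be the largest rank of an item of $\iota(X)$. Möbius inversion turns (1) into

$$M(y,\sigma)=\sum_{\emptyset\ne X\subseteq[m]}h_X(p_X).\tag{3}$$

Thus $h_X(p)$ is the bonus, or penalty, for completing the group $X$ at rank $p$.

**Definition 2** (Width). With all types of the metric taken together, let

$$Z=\{p: h_X(p)\ne0\text{ for some }X\text{ with }|X|=2\},$$

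$$D=\sup\{p-|X| : h_X(p)\ne0,\ |X|\ge3\},$$

where $\sup\emptyset=0$. The *width* is $\kappa=|Z|+D$, which may be infinite.

For pairs, the width counts the ranks at which an interaction occurs. For larger groups, it measures how many other items can precede the completion of an interacting group.

### 2.3 Efficient learning

**Learners.** A *learner* is a randomized algorithm that receives $n$, $m$, $\epsilon\in(0,1)$, and independent samples from an unknown distribution $q$ on labels of size at most $m$. With probability at least $2/3$, it must return a ranking $\sigma$ with *regret*

$$\max_\nu\mathbb E_q[M(Y,\nu)]-\mathbb E_q[M(Y,\sigma)]\le\epsilon .$$

This is learning to rank for a single query. Lower bounds therefore also apply in the presence of features, to which we return in Section 4.1.

**Representation.** Types are given by finite descriptions. A metric is *efficiently computable* if each type of size $m$ has a description of length $2^{O(m)}$, from which $h_X(p)$ can be computed within $\eta$ in time $2^{O(m)}\mathrm{poly}(p/\eta)$. Only the upper bounds use this property.

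**Complexity assumption.** The *randomized Exponential Time Hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{\delta v})$. It implies the same statement, with another $\delta$, for 3-coloring and for clique on graphs with $v$ vertices [12].

## 3 Width and the complexity of ranking

Our main result is the following.

**Theorem 3.** *Consider a prefix metric of width $\kappa$.*

*(i) If it is efficiently computable and $\kappa<\infty$, it has a learner with running time $2^{O(m)}n^{2\kappa}\,\mathrm{poly}(n/\epsilon)$. The degree of the polynomial depends only on the cost of evaluating the metric.*

*(ii) Assume rETH. There is a constant $c>0$, independent of the metric, with the following property. If a learner runs in time $F(m)\,(n/\epsilon)^a$ for some function $F$, then $a\ge c\kappa$. In particular, no such learner exists when $\kappa=\infty$.*

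The proofs are in Appendices A and B. We now discuss three consequences.

### 3.1 A dichotomy

**Corollary 4.** *Assume rETH. For an efficiently computable prefix metric, the following are equivalent:*

*(i) there is a learner with running time $F(m)\,\mathrm{poly}(n/\epsilon)$ for some $F$;*

*(ii) there is a learner with running time $2^{O(m)}\,\mathrm{poly}(n/\epsilon)$;*

*(iii) the width is finite;*

*(iv) there is $K$ such that every type satisfies $f_j(X)=\sum_{a\in X}f_j(\{a\})$ whenever $j-|X|\ge K$.*

*Proof.* The first three statements are equivalent by Theorem 3. The width is finite if and only if, for some $K$, we have $h_X(p)=0$ whenever $|X|\ge2$ and $p-|X|\ge K$. This is equivalent to $\hat f_j(X)=0$ whenever $2\le |X|\le j-K$. Möbius inversion on the sets of size at most $j-K$ shows that this is (iv). □

The quantity $j-|X_j|$ is the number of irrelevant items among the first $j$. Under rETH, a tractable metric may therefore treat diversity in any way until $K$ irrelevant items have been shown, and must be additive at all later cutoffs.

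The corollary also applies to the types of size at most $m_0$ taken alone. It then decides whether time $\mathrm{poly}(n/\epsilon)$ is possible when labels have at most $m_0$ relevant items.

### 3.2 The usual metrics

Table 1 gives the widths of several metrics. For AP@$k$ and ERR@$k$, one can enumerate the $n^k$ possible top lists. Theorem 3 shows that under rETH this exponent is optimal up to a constant factor.

| Metric | $h_X(p)$ | $\kappa$ |
|---|---|---|
| NDCG, precision@$k$ | $0$ unless $\lvert X\rvert=1$ | $0$ |
| Positives at the top | $\mathbb 1\{p=\lvert X\rvert\}/m$ | $1$ |
| $\mathrm{ROC}_K$ | $0$ when $p-\lvert X\rvert\ge K$ | $\le 2K-1$ |
| AP@$k$ | $\mathbb 1\{\lvert X\rvert\le2,\ p\le k\}/(mp)$ | $k-1$ |
| ERR@$k$, $k\ge3$ | $-\mathbb 1\{p\le k\}\prod_{a\in X}(-R_a)/p$ | $2k-4$ |
| AP | $\mathbb 1\{\lvert X\rvert\le2\}/(mp)$ | $\infty$ |
| ERR, reciprocal rank ($R_a=1$) | $-\prod_{a\in X}(-R_a)/p$ | $\infty$ |
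| α-NDCG, $\alpha>0$ | $\propto-1/\log(1+p)$ for a pair sharing a subtopic | $\infty$ |

Table 1: Interactions and widths of common prefix metrics.

For AP, reciprocal rank and ERR, the reduction also yields NP-hardness.

**Theorem 5.** *For AP, reciprocal rank and ERR, it is NP-hard to maximize the average value over a given list of labels, even if every label has exactly two relevant items. Unless $\mathrm{NP}=\mathrm{RP}$, no learner for such labels runs in time $\mathrm{poly}(n/\epsilon)$.*

The proof is in Appendix B.4.

### 3.3 Efficient ranking without sorting

The fraction of relevant items that are preceded by fewer than $K$ irrelevant items is the prefix metric

$$f_j(X)=\tfrac1m\mathbb 1\{j\ge K,\ j-|X|<K\}.$$

The case $K=1$ is the fraction of *positives at the top*, and $\mathrm{ROC}_K$ averages the cases $1,\dots,K$. As $m$ grows, these metrics depend on arbitrarily deep ranks, yet their width is finite.

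Finite width does not imply that sorting works. Take the average of NDCG and positives at the top, on binary labels. It has width 1, and its loss is a ranking loss in the sense of [4, Def. 3]. Let $n=4$, and let the relevant set be $\{1,2\}$ or $\{3,4\}$ with equal probability. Expected NDCG is then constant, and a ranking is optimal exactly when it starts with one of the two pairs. These rankings are not connected by adjacent swaps. By [4, Th. 6 and 10], no convex score-and-sort loss is calibrated for this metric.

The exponential dependence on $m$ cannot be removed in general.

**Proposition 6.** *Assume rETH. Some efficiently computable prefix metric of width 0 has no learner with running time $2^{o(m)}\mathrm{poly}(n/\epsilon)$.*

*Proof.* For $3\le k\le m$, take the type with $f_k(X)=\mathbb 1\{|X|=k\}$ and $f_j=0$ for $j\ne k$. Then $h_X(p)=\mathbb 1\{p=|X|=k\}$, so these types form a metric of width 0.

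Given a graph on $[n]$, draw an edge uniformly and declare the other $m=n-2$ vertices relevant. The expected value of a ranking is the fraction of edges contained in its last $n-k$ items. A ranking with regret at most $1/n^2$ is optimal, so it reveals whether the graph has a clique of size $n-k$. □

## 4 Inference

### 4.1 The case of finite width

The consistent estimator of Ciliberto et al. [7] predicts, for features $x$, a ranking that maximizes $\sum_i\alpha_i(x)M(y_i,\sigma)$. The weights come from kernel regression and may be negative. We solve this problem to any prescribed accuracy.

**Theorem 7.** *Fix an efficiently computable prefix metric of finite width. Let $y_1,\dots,y_N$ be labels of size at most $m$, and let $\sum_i|\alpha_i|\le1$. With probability at least $9/10$, one can maximize $\sum_i\alpha_iM(y_i,\sigma)$ within $\epsilon$ in time $2^{O(m)}n^{|Z|+2D}\,\mathrm{poly}(N,n,1/\epsilon)$.*

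*Sketch of proof.* We enumerate the items placed at the ranks in $Z$. The terms of (3) with $|X|\le2$ then form an assignment problem. The other terms attach bonuses or penalties to a short list of possible prefixes.

Penalties are the difficulty, because the best assignment between two listed prefixes may pass through a third one. We handle them by inclusion–exclusion over chains of prefixes, with one determinant for each step of a chain. Appendix A gives the details.

### 4.2 When the width is large

A general reduction faces two obstacles. Labels may contain many relevant items, while the degree of the reduction must not depend on $m$. Moreover, the interaction at one rank cannot be isolated from the others, which may be much larger and have either sign.

We remove the first obstacle in Appendix B.1. Using monotonicity alone, we push the unwanted relevant items of each label to the top or the bottom of the list. This gives signed combinations of terms that involve at most three items each.

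We remove the second in Appendix B.2. We build an objective that rewards a vertex of a graph only when it precedes all its neighbors. The remaining vertices are placed in a window where the metric is almost flat, which exists because the metric has bounded variation.

## 5 Discussion and conclusion

For efficiently computable prefix metrics, and under rETH, width determines whether efficient learning is possible and at what polynomial cost. Replacing sorting by another inference procedure enlarges the family of solvable tasks. It does not make AP or ERR solvable in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

The lower bounds concern worst-case distributions and running times polynomial in $1/\epsilon$. They do not exclude constant-factor approximations, or efficient algorithms for a fixed $\epsilon$. The classification does not cover pairwise preferences, normalizations that depend on $n$, or user models in which the gain at a rank depends on the order of the earlier items. Extending it to those cases, and derandomizing Theorem 7, remain open.

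## Broader Impact

This work is theoretical. It may help designers of evaluation metrics to see which choices make accurate optimization expensive. Worst-case hardness is not a reason to abandon diversity, since approximate methods may serve users well.

## A Proof of the upper bound

### A.1 Assignment with prefix terms

A set $S$ is a *prefix* of $\sigma$ if $S=\{\sigma(1),\dots,\sigma(|S|)\}$. The next lemma combines the determinant method for matchings [13, 16] with dynamic programming over prefixes [11].

**Lemma 8.** *Let $\mathcal S$ be a family of nonempty proper subsets of $[n]$. Let $c(i,p)$, for $i,p\in[n]$, and $b(S)$, for $S\in\mathcal S$, be integers in $[-B,B]$. Define*

$$\mathrm{val}(\sigma)=\sum_pc(\sigma(p),p)+\sum_{S\in\mathcal S\text{ prefix of }\sigma}b(S).$$

*Suppose some ranks are assigned in advance to distinct items. With probability $1-\delta$, one can maximize $\mathrm{val}$ under these constraints in time $\mathrm{poly}(n,|\mathcal S|,B,\log(1/\delta))$.*

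*Proof.* Let $z$ and $x_{ip}$ be indeterminates, and set $x_{ip}=0$ when the constraints forbid item $i$ at rank $p$. Let $A_{ip}=x_{ip}z^{c(i,p)}$, and

$$Q=\sum_\sigma\mathrm{sgn}(\sigma)\,z^{\mathrm{val}(\sigma)}\prod_px_{\sigma(p)p}.$$

Distinct feasible rankings give distinct monomials in $x$. So the highest exponent of $z$ in $Q$ is the optimal value.

For $S\subsetneq S'$, define

$$d(S,S')=(-1)^{|\{(u,v)\in S\times(S'\setminus S)\,:\,u>v\}|}\ \det A\big[S'\setminus S,\ \{|S|+1,\dots,|S'|\}\big],$$

with rows and columns in increasing order. Fix a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_l=[n]$, and consider the rankings that have all these sets as prefixes. Each inversion of such a ranking lies within one block $S_t\setminus S_{t-1}$ or between two blocks. The determinants account for the first kind and the explicit signs for the second. Hence the sum of $\mathrm{sgn}(\sigma)\prod_pA_{\sigma(p)p}$ over these rankings is $\prod_td(S_{t-1},S_t)$.

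In $Q$, write each factor $z^{b(S)}$ as $1+(z^{b(S)}-1)$ and expand. The result is a sum over chains in $\mathcal S$, which is computed by

$$V(\emptyset)=1,\qquad V(S')=(z^{b(S')}-1)\sum_{S\subsetneq S'}V(S)\,d(S,S'),\qquad Q=\sum_SV(S)\,d(S,[n]).$$

Here $S'\in\mathcal S$, and $S$ ranges over $\mathcal S\cup\{\emptyset\}$.

Replace the nonzero $x_{ip}$ by independent uniform elements of $[2n]$. The recursion then operates on Laurent polynomials in $z$, with exponents in $[-2nB,2nB]$ and coefficients of polynomial bit length. It runs in polynomial time, the determinants being computed by interpolation.

The leading coefficient of $Q$ is a nonzero polynomial of degree $n$ in $x$. By the Schwartz–Zippel lemma [20], it survives the substitution with probability at least $1/2$. Repeating and keeping the highest exponent gives the optimal value with any desired confidence. An optimal ranking is found by fixing the ranks one at a time, with $O(n^2)$ such computations. □

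### A.2 Proofs of Theorem 7 and Theorem 3(i)

Enumerate the at most $n^{|Z|}$ assignments of items to the ranks in $Z\cap[n]$. Fix one, and split (3) according to $|X|$.

*Single roles.* Each term depends on the rank of one item.

*Pairs.* If neither item has been assigned, then $p_X\notin Z$ and the term is zero. Otherwise it depends on the rank of at most one unassigned item.

*Larger groups.* We have

$$\sum_{|X|\ge3}h_X(p_X)=\sum_{|X|\ge3}h_X(n)+\sum_{j<n}\ \sum_{X\subseteq X_j,\ |X|\ge3}\hat f_j(X).$$

The first sum on the right is constant, and the $j$-th term of the second depends only on the prefix of size $j$. Since $\hat f_j(X)=h_X(j)-h_X(j+1)$, a nonzero coefficient requires $j-|X|\le D$. The prefix then contains at most $D$ items that are irrelevant for this label. Over all $N$ labels, there are at most $N2^m(n+1)^D$ such sets, and they can be listed.

Up to a constant, the objective thus has the form of Lemma 8, with real coefficients of size $2^{O(m)}$. Approximate each coefficient within $\epsilon/(8n)$ by a multiple of $\epsilon/(8n)$. A ranking uses at most $2n$ coefficients, so its value changes by at most $\epsilon/4$. Lemma 8, with $B=2^{O(m)}n/\epsilon$ and $\delta=n^{-|Z|}/10$, returns a ranking that is $\epsilon/2$-optimal for the current assignment.

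Evaluate each of these candidates within $\epsilon/4$ and keep the best. The recursion of Lemma 8 has $O(|\mathcal S|^2)$ terms, which gives the running time of Theorem 7.

For Theorem 3(i), draw $N=O(n\log(2n)/\epsilon^2)$ labels. By Hoeffding's inequality and a union bound, with probability $9/10$ the empirical values of all $n!$ rankings are within $\epsilon/4$ of their expectations. Apply Theorem 7 with $\alpha_i=1/N$ and accuracy $\epsilon/2$. □

## B Proof of the lower bound

### B.1 Simulating signed objectives

Fix a finite set $\mathcal T$ of types of the metric and an integer $T\ge1$. In this appendix, constant factors may depend on $\mathcal T$ and $T$, but *all polynomials have degrees bounded by an absolute constant*.

Take $T$ items called *anchors* and $r$ items called *free*. A *partial label* is a type with an injection defined on only some of its roles. Its value is given by (1), where undefined roles never enter $X_j$. Let $\mathcal F$ be the set of partial labels with a type in $\mathcal T$ that use at most three free items. Then $|\mathcal F|=O(r^3)$.

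Suppose the anchors occupy the first $T$ ranks and the free items follow in the order $\pi$. The terms of (1) with $j<T$ depend only on the order of the anchors. The terms with $j\ge T$ depend only on $\pi$, and we denote their sum by $M^+(y,\pi)$.

**Lemma 9.** *Let $\Lambda\ge1$ be an integer, and let $c(y)$, $y\in\mathcal F$, be integers in $[-\Lambda,\Lambda]$. Let $\eta\in(0,1]$ be rational. In time $\mathrm{poly}(r,\Lambda,1/\eta)$, one can construct a list of labels with types in $\mathcal T$, on a larger set of items, and a number $\epsilon\ge1/\mathrm{poly}(r,\Lambda,1/\eta)$, with the following property.*

*If a ranking has regret at most $\epsilon$ for the uniform distribution on the list, then its order on the free items maximizes $\sum_yc(y)M^+(y,\pi)$ within $\eta$.*

*Proof.* **Step 1: nonnegative weights that put the anchors first.** Let $t(y)$ be the number of anchors used by $y$, and define

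$$w(y)=c(y)+\Lambda+\Lambda|\mathcal F|\,t(y)\ge0,\qquad J(\sigma)=\sum_{y\in\mathcal F}w(y)M(y,\sigma).$$

Suppose a free item $u$ has rank $j$ and an anchor $x$ has rank $j+1$. We show that exchanging them does not decrease $J$.

Let $\Delta(y)$ be the resulting change of $M(y,\cdot)$. Only the $j$-th term of (1) changes. If $y^*$ is $y$ with $u$ and $x$ exchanged, then $\Delta(y^*)=-\Delta(y)$. Let $\mathcal F_x$ be the set of $y\in\mathcal F$ that use $x$ but not $u$. Monotonicity gives $\Delta\ge0$ on $\mathcal F_x$, and we set $\Gamma=\sum_{y\in\mathcal F_x}\Delta(y)$. The other partial labels are of three kinds.

- If $y$ uses neither item, then $\Delta(y)=0$.
- If $y$ uses both, then $y^*\in\mathcal F$ and $t(y^*)=t(y)$.
- If $y$ uses $u$ but not $x$, then $y^*\in\mathcal F_x$ and $t(y^*)=t(y)+1$.

Pair $y$ with $y^*$ in the last two cases. Since $t\ge1$ on the unpaired elements of $\mathcal F_x$, we obtain

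$$\sum_y\Delta(y)\ge0,\qquad\sum_yt(y)\Delta(y)\ge\Gamma.$$

We also have $|\Delta(y)|\le\Gamma$ for every $y\in\mathcal F$. To see this, let $X$ be the set of roles of $y$ at ranks smaller than $j$. Then $\Delta(y)$ is a difference of two numbers, each of which is either 0 or of the form $f_j(X\cup\{a\})-f_j(X)$. The latter equals $\Delta(y')$, where $y'\in\mathcal F_x$ agrees with $y$ on $X$, maps $a$ to $x$, and leaves all other roles undefined. Both numbers therefore lie in $[0,\Gamma]$.

The change of $J$ is thus at least $-\Lambda|\mathcal F|\Gamma+\Lambda|\mathcal F|\Gamma=0$. So we can move the anchors to the top, keeping the order of the free items, without decreasing $J$.

With the anchors on top, the last two parts of $w$ contribute a constant, because they are invariant under permutations of the anchors and of the free items. Then $J$ equals $\sum_yc(y)M^+(y,\pi)$ plus a function of the order of the anchors. Hence an $\eta$-optimal ranking for $J$ induces an $\eta$-optimal $\pi$.

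**Step 2: completing the partial labels.** Let $\Omega=\sum_yw(y)$ and let $R$ be a positive integer. Put $R\,w(y)$ copies of each $y$ in the list. Complete each copy with new items that appear in no other copy. Let $J_R$ be the sum of the values of all labels in the list.

Given a ranking of all items, move the $T+r$ original items to the top, in their current order, by adjacent exchanges with new items. In an exchange at ranks $j,j+1$, only the one label that contains the new item can lose value. It loses at most $\max_Xf_j(X)$. Each original item crosses each cutoff at most once. By (2), $J_R$ decreases in total by at most $(T+r)m_{\mathcal T}$, where $m_{\mathcal T}$ is the sum of the sizes of the types in $\mathcal T$.

With the original items on top, $J_R$ equals $R\,J$ plus a function of the order of the new items. The list has length $R\Omega$. So a ranking with regret at most $\epsilon$ induces an order of the original items that is optimal for $J$ within

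$$\Omega\epsilon+(T+r)m_{\mathcal T}/R.$$

Take $\epsilon=\eta/(2\Omega)$ and $R=\lceil2(T+r)m_{\mathcal T}/\eta\rceil$. Since $\Omega=O(\Lambda r^6)$, all sizes are polynomial. □

For a set $U$ of free items, let $p_U$ be the largest rank in $\pi$ of an item of $U$. We say that a sequence $g(1),g(2),\dots$ is *available on $d$ items* if, for $1\le|U|\le d$, the function $\pi\mapsto g(p_U)$ is a sum of $O(1)$ terms $\pm M^+(y,\pi)$ with $y\in\mathcal F$. For a given $T$, fixed integer combinations of available sequences are available.

**Lemma 10.** *Let $W$ and $Y$ be disjoint sets of roles of a type in $\mathcal T$, with $|Y|\in\{2,3\}$ and $T=|W|+|Y|-1$. Then*

$$g(p)=\sum_{W'\subseteq W}h_{Y\cup W'}(T+p)$$

*is available on $|Y|$ items.*

*Proof.* Map $|U|$ roles of $Y$ onto $U$. Map the other roles of $W\cup Y$, of which there are at most $T$, to distinct anchors. For $Y'\subseteq Y$, let $y_{Y'}$ be the restriction of this map to $W\cup Y'$. Consider

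$$\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}M^+(y_{Y'},\pi).$$

At a cutoff $j$ with $T\le j<T+p_U$, some item of $U$ has not yet appeared, so the terms cancel in pairs. A cutoff $j\ge T+p_U$ contributes

$$\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}f_j(W\cup Y')=\sum_{W'\subseteq W}\hat f_j(Y\cup W').$$

Summing over $j$ gives $g(p_U)$. □

### B.2 Encoding independent sets

**Lemma 11.** *Let $g$ have total variation at most $B$, and let $\gamma>0$. Suppose that at least $k$ ranks $p\le P$ satisfy $g(p)\ge g(p')+\gamma$ for all $p'>P$. Let $(V,E)$ be a graph with $s$ vertices that has an independent set of size $k$.*

*Then there are integers $r\le P+s\lceil8s^2B/\gamma\rceil$ and $0\le l\le r-s$ with the following property. Take $r$ items: the vertices, a set $L$ of $l$ further items, and $r-s-l$ others. Every ranking that maximizes*

$$G(\pi)=\sum_{u\in V}g(p_{\{u\}})-\sum_{\{u,v\}\in E}g(p_{\{u,v\}})-s\sum_{x\in L}g(p_{\{x\}})$$

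*within $\gamma/2$ has at least $k$ vertices that precede all their neighbors.*

In any ranking, the vertices that precede all their neighbors form an independent set.

*Proof.* Let $\theta=\gamma/(8s^2)$. Consider $\lceil B/\theta\rceil$ consecutive windows of $s$ ranks, starting after rank $P$. On one of them, $g$ varies by at most $\theta$. Let $r$ be the last rank of that window.

Subtracting a constant from $g$ changes $G$ by a constant, so we may assume $g(r)=0$. Then $|g|\le\theta$ on the window. Let $l$ be the number of ranks before the window at which $g<0$.

Write $g_+$ and $g_-$ for the positive and negative parts of $g$. Let $H_i$ be the sum of the $i$ largest values of $g_+$ on $[r]$, and let $C=s\sum_{p\le r}g_-(p)$. The $k$ largest values of $g$ on $[r]$ are at least $\gamma$. So they occur before the window, and $H_k\ge H_{k-1}+\gamma$.

Let $d_u$ be the number of neighbors that precede $u$. Charging each edge to its later endpoint gives

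$$G(\pi)=\sum_{u\in V}(1-d_u)\,g(p_{\{u\}})-s\sum_{x\in L}g(p_{\{x\}}).$$

Every rank has a coefficient in $[-s,1]$, which is positive only if the rank holds a vertex with $d_u=0$. If there are fewer than $k$ such vertices, then $G(\pi)\le H_{k-1}+C$.

Now place an independent set of size $k$ at the $k$ best ranks, and the other vertices in the window. Place $L$ at the negative ranks before the window. The vertices of the independent set have $d_u=0$, so

$$G\ge(H_k-s^2\theta)+(C-s^2\theta)\ge H_{k-1}+C+\tfrac34\gamma .$$

The gap between the two bounds exceeds $\gamma/2$. □

### B.3 Proof of Theorem 3(ii)

We use a standard consequence of rETH [6]. There are $c_0>0$ and $k_0$ such that, for each fixed $k\ge k_0$, no bounded-error algorithm decides in time $O(s^{c_0k})$ whether a graph with $s$ vertices has an independent set of size $k$.

To see this, split the $v$ vertices of a 3-coloring instance into $k$ groups of almost equal size. Create a vertex for each proper coloring of a group, and join two colorings if they conflict or belong to the same group. The new graph has $s\le k3^{\lceil v/k\rceil}$ vertices, and its independent sets of size $k$ are the proper 3-colorings. For small $c_0$ and large $k$, time $O(s^2+s^{c_0k})$ would contradict rETH.

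Suppose now that a learner runs in time $F(m)(n/\epsilon)^a$. Then $a\ge1$, since it must output a ranking. Fix $k\ge1$ with $5k\le\kappa$, so that $|Z|\ge2k$ or $D\ge3k$. We will find independent sets of size $k$ in time $O(s^{C_0a})$, where $C_0$ is an absolute constant. Constant factors may depend on $k$ and on the metric.

**The basic case.** Suppose that $g$ is available on two items, has finite total variation, tends to 0, and has at least $2k$ nonzero values. After changing its sign if necessary, it has at least $k$ positive values. It then satisfies the hypothesis of Lemma 11 for some constants $P$, $B$ and rational $\gamma\le1$.

Given a graph, try all $O(s^6)$ pairs $(r,l)$ in the range of Lemma 11. The objective $G$ is an integer combination of the functions $M^+(y,\cdot)$, with coefficients of size $O(sr)$. Apply Lemma 9 with $\eta=\gamma/2$, and run the learner on samples from the resulting list. Accept if some returned ranking has $k$ vertices that precede all their neighbors.

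This algorithm never accepts wrongly. If an independent set of size $k$ exists, it accepts with probability at least $2/3$. It does not need to evaluate the metric. Since $\mathcal T$ is fixed, $F(m)$ is a constant, and the running time is $O(s^{C_0a})$.

**Case 1: $|Z|\ge2k$.** Choose distinct $z_1,\dots,z_{2k}\in Z$. For each $i$, choose a type and a pair of roles whose function $h^{(i)}$ is nonzero at $z_i$. Let $\mathcal T$ consist of these types, and let $T=1$.

By Lemma 10 with $W=\emptyset$, each sequence $p\mapsto h^{(i)}(1+p)$ is available on two items. Finitely many hyperplanes cannot cover $\mathbb Z^{2k}$. So some integer combination of these sequences is nonzero at all the ranks $z_i-1$, and the basic case applies.

**Case 2: $D\ge3k$.** Choose a type, a rank $p$ and a set $X$ with $|X|\ge3$, $p-|X|\ge3k$ and $h_X(p)\ne0$. Replace $X$ by a minimal subset that has at least three roles and a nonzero value at $p$. This can only increase $p-|X|$.

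Let $\mathcal T$ consist of this type. Choose $Y\subseteq X$ with $|Y|=3$, and set $W=X\setminus Y$ and $T=|X|-1$. The sequence $g$ of Lemma 10 is available on three items. Let $p^*=p-T>3k$. By minimality, $g(p^*)=h_X(p)\ne0$, and after a change of sign we may assume $g(p^*)>0$.

If $g$ has at least $2k$ nonzero values, the basic case applies. Otherwise, let $\Pi$ be the finite set of ranks at which $g>0$. Fix a rational $\gamma\in(0,1]$ with $\gamma\le\min_\Pi g$. For $p\notin\Pi$, define

$$\tilde g(p)=\sum_{z\in\Pi}g(\max(p,z)).$$

This sequence vanishes after the last nonzero value of $g$. At least $k$ ranks $p<p^*$ satisfy $g(p)=0$, and at each of them $\tilde g(p)\ge g(p^*)\ge\gamma$. Renumber the ranks outside $\Pi$ consecutively. Then $\tilde g$ satisfies the hypothesis of Lemma 11, with $P$ equal to the last rank at which $g\ne0$.

It remains to simulate $\tilde g$. Add $|\Pi|$ free items, called *markers*, to the $r$ items of Lemma 11. In $G$, replace each term $\tilde g(p_U)$ by

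$$\sum_{x\text{ marker}}g(p_{U\cup\{x\}}).$$

These terms involve at most three items. When the markers occupy $\Pi$, the new objective coincides with $G$ on the renumbered ranks. For every ranking, its absolute value is $O(sr)$.

Finally, add $\lambda\sum_{x\text{ marker}}g(p_{\{x\}})$. Any placement of the markers on a set other than $\Pi$ loses at least $\lambda\gamma$ in this term. For a suitable integer $\lambda=O(sr)$, every $\gamma/2$-optimal ranking therefore places the markers on $\Pi$. Its order on the other items is then $\gamma/2$-optimal for $G$. We conclude with Lemmas 9 and 11, as in the basic case.

**Conclusion.** For every $k\ge k_0$ with $5k\le\kappa$, rETH gives $C_0a\ge c_0k$. This is impossible if $\kappa=\infty$. If $5k_0\le\kappa<\infty$, take $k=\lfloor\kappa/5\rfloor\ge\kappa/10$. If $\kappa<5k_0$, use $a\ge1$. The theorem follows with $c=\min\{c_0/(10C_0),\,1/(5k_0)\}$. □

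### B.4 Proof of Theorem 5

Let $T=1$, and let $\mathcal T$ consist of one type of size 2. For ERR, give both roles a fixed positive grade. By Table 1, the pair of roles has $h(p)=\pm\beta/p$ for a constant $\beta\in(0,1]$. By Lemma 10, $g(p)=\beta/(p+1)$ is available on two items.

For every $k$, this sequence satisfies the hypothesis of Lemma 11 with

$$B=1,\qquad P=k,\qquad\gamma=\frac{\beta}{(k+1)(k+2)}.$$

Neither $\mathcal T$ nor $T$ depends on $k$. The reduction of the basic case is therefore polynomial even when $k$ is part of the input, and all its labels have exactly two relevant items.

With an oracle that maximizes the average value over a list, it decides Independent Set in deterministic polynomial time. With a $\mathrm{poly}(n/\epsilon)$ learner, it decides Independent Set in polynomial time with one-sided error, which gives $\mathrm{NP}=\mathrm{RP}$. □
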